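\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title[Uniform domination of the Kalman-filter strategy]{Uniform domination of the Kalman-filter strategy in Epstein--Zin asset--liability management with risk aversion and EIS above one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether an Epstein--Zin investor who filters an unknown market price of risk uses the observations efficiently. The market is of Kim--Omberg type with Vasicek interest rates and an observable terminal liability. Risk aversion and the elasticity of intertemporal substitution (EIS) both exceed one. Under a non-degeneracy condition on the filter, we prove on every finite horizon that the Bayes-optimal strategy is uniformly dominated. There is a single strategy that uses the same observations, starts from strictly less capital, meets the liability, and has higher Epstein--Zin utility given any realisation of the hidden variables. With time-additive utility this is impossible, by Wald's classical argument. The loss can also be almost total. For the same preferences we construct markets with zero interest rate and two equally likely scenarios in which an investor who never learns, and who starts from an arbitrarily small fraction of the capital, is better off than the Bayesian learner in both scenarios.
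\end{abstract}

\maketitle

\section{Introduction}
A pension fund or an insurer has to plan its spending and cover its liabilities without observing expected returns. The standard approach is to put a prior on the unknown quantities, to filter them from prices, and to optimise in the filtered model; see \cite{EFR,Xia}. The same approach is used with the recursive preferences of Epstein and Zin \cite{DE,EZ}, both in asset pricing \cite{CJL} and, in the recent work of Kuissi-Kamdem \cite{K}, in asset--liability management. The resulting Bayes strategy is the benchmark against which \cite{EFR,K} measure the welfare loss of an investor who ignores learning.

For time-additive utility this benchmark has a justification that does not require one to trust the prior. Call a value of the unknown quantities a \emph{scenario}. Bayesian utility is the average of the utilities in the individual scenarios. Hence no strategy can beat the Bayes strategy in every scenario. This is the elementary half of Wald's theory of statistical decisions \cite{W}.

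The present paper shows that the justification fails for Epstein--Zin utility, in the market of \cite{K} and throughout the range studied there, in which the risk aversion $\gamma$ and the EIS $\psi$ exceed one. Suppose that the investor hands a strategy to a manager who sees only prices, and is then told the scenario. Whatever she is told, she would strictly prefer to have handed over one fixed alternative to the Bayes strategy.

The ingredients of this phenomenon are known. Recursive utility depends on when uncertainty is resolved \cite{KP,Sk}, and this produces an aversion to parameter uncertainty \cite{AS,CJL}. The closest results we know concern monotonicity. Epstein--Zin preferences need not respect state-by-state dominance of realised lifetime utility, and they can select dominated choices in saving examples; see Chew and Epstein \cite{CE} and Bommier, Kochov and Le Grand \cite{BKL}. In those results a state resolves all uncertainty. In each of our scenarios the market risk remains, and it is evaluated with the same recursive utility. Welfare effects of learning about a drift are computed in \cite{LM}, and the value of information conditional on a scenario is studied in \cite{PZ}. To our knowledge, it has not been shown before that the solution of a partial-information portfolio problem with recursive utility is dominated in Wald's sense.

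Our contributions are the following. All of them assume $\gamma,\psi>1$.
\begin{enumerate}
\item Under the non-degeneracy Assumption \ref{ass}, the Bayes strategy in the Kim--Omberg--Vasicek market is dominated by a margin that is uniform over all scenarios (Theorem \ref{main}). A scenario may be the initial market price of risk, or that value together with the entire path of the hidden noise. The horizon is arbitrary, and no compactness is imposed on the scenarios. The margin is not explicit.
\item In markets with zero interest rate and two scenarios, the Bayes strategy can waste a fraction of wealth arbitrarily close to one (Theorem \ref{total}). The strategy that beats it has deterministic proportions. The examples use long horizons and large market prices of risk.
\item The main tool is an explicit perturbation of consumption. Up to localisation errors, it costs nothing and its first-order effect on utility is non-negative under all beliefs at once (Lemma \ref{direction}).
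\item As a preliminary, we construct the Bayes strategy on every finite horizon (Proposition \ref{bayes}). It differs from the strategy reported in \cite{K}, which is not optimal among all affordable strategies; see Remark \ref{source}.
\end{enumerate}

Section \ref{s2} describes the model. Section \ref{s3} solves the Bayesian problem and states the domination theorem. Section \ref{s4} concerns the size of the loss. The longer proofs are in the appendices.

\section{Model and problem formulation}\label{s2}
Fix $T<\infty$. Let $(W^1,W^2,W^3)$ be a Wiener process and let $R_0\sim N(m_0,v_0)$, $v_0\ge0$, be independent of it.

\subsection{The financial market}
The short rate $r$ and the hidden market price of risk $R$ follow
\begin{align*}
\mathrm{d}r_t&=\kappa_r(\mu_r-r_t)\dd t+\sigma_r\dd W^1_t,\\
\mathrm{d}R_t&=\kappa_R(\mu_R-R_t)\dd t+a_1\dd W^1_t+a_2\dd W^2_t+a_3\dd W^3_t .
\end{align*}
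The coefficients and $r_0$ are constants, with $\kappa_r>0$, $\kappa_R\ge0$ and $\sigma_r\ne0$. Given a constant price $\phi_B$ of interest rate risk, put
\[
B^1_t:=W^1_t+\phi_Bt,\qquad B^2_t:=W^2_t+\int_0^tR_u\dd u .
\]
The investor trades a money market account, a bond and a stock. The bond and the stock have excess returns
\[
\sigma_B(t)\dd B^1_t\qquad\text{and}\qquad\sigma_t\Big(\rho_{rS}\dd B^1_t+\sqrt{1-\rho_{rS}^2}\dd B^2_t\Big).
\]
Here $|\rho_{rS}|<1$, the function $\sigma_B$ is continuous and non-zero before $T$, and $\sigma$ is positive, continuous and adapted to $B=(B^1,B^2)$. These are the dynamics of \cite{K}, which extend \cite{KO}, after a rotation of $(W^1,W^2)$ and an affine change of $R$.

\subsection{The partial information framework}
Observing rates and prices amounts to observing $B$. We therefore work on $\Omega:=C_0([0,T];\mathbb{R}^2)$ with canonical process $B$, Wiener measure $\QQ$ and augmented filtration $(\mathcal{G}_t)$. All strategies are adapted to this filtration. The market is complete in it, with pricing measure $\QQ$.

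A \emph{belief} is a probability measure $\PP'$ equivalent to $\QQ$. We write $\E'_t$ for the conditional expectation under $\PP'$ given $\mathcal{G}_t$. The Bayesian belief $\PP$ is the law of $B$ in the model above. We allow two descriptions of what is unknown.
\begin{itemize}
\item[(a)] The unknown is $R_0$. Let $\PP^0$ be the law of $B$ when $R_0=m_0$, and put $\zeta_t:=e^{-\kappa_Rt}(R_0-m_0)$.
\item[(b)] The unknown is $(R_0,W^3)$. Let $\PP^0$ be the law of $B$ when $R_0=m_0$ and $W^3=0$, and put $\zeta_t:=e^{-\kappa_Rt}(R_0-m_0)+a_3\int_0^te^{-\kappa_R(t-u)}\dd W^3_u$.
\end{itemize}
Let $\mathbb{H}\subset\Omega$ be the Cameron--Martin space, with $|h|_{\mathbb H}^2=\int_0^T|\dot h_t|^2\dd t$. A \emph{scenario} is an element of $\Theta:=\{h\in\mathbb{H}:h^1=0\}$, and $\PP^h$ is the translate of $\PP^0$ by $h$. In both cases the law of $B$ given the unknown is $\PP^h$ with $h=(0,\int_0^\cdot\zeta_t\dd t)$. The law $\mu$ of this $h$ is a centred Gaussian measure on $\Theta$, and
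\begin{equation}\label{mix}
\PP=\int_\Theta\PP^h\,\mu(\mathrm{d}h),\qquad\int_\Theta|h|_{\mathbb H}^2\,\mu(\mathrm{d}h)<\infty .
\end{equation}
Let $m_t$ and $v_t$ be the conditional mean and variance of $R_t$ given the observations.

\begin{assum}\label{ass}
(i) In case (a), $v_0>0$. In case (b), $v_0>0$ or $a_3\ne0$. (ii) $\PP(m_T\ne0)>0$.
\end{assum}
Part (i) says that something is unknown. By \eqref{filter} below, part (ii) holds whenever $a_1\ne0$ or $a_2+v\not\equiv0$. The numerical example of \cite{K} satisfies the assumption in case (b).

\subsection{The Epstein--Zin utility maximisation problem}
Let $\delta>0$, $\gamma>1$ and $\psi>1$. We use the constants
\[
\rho:=1-\frac1\psi,\quad p:=1-\frac1\gamma,\quad\theta:=\frac{1-\gamma}{\rho}<0,\quad s:=-\frac1\theta>0,\quad q:=1+s .
\]
A \emph{plan} is a progressive process $c\ge0$ with $\int_0^Tc_t\dd t<\infty$ and $c_T>0$. Here $c_T$ is the wealth left after paying the liability. The plan is \emph{admissible} under $\PP'$ if $\E'[c_T^{1-\gamma}]<\infty$. Its Epstein--Zin utility, normalised as in \cite{K}, is $N'/(1-\gamma)$, where
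\begin{equation}\label{EZ}
N'_t=\E'_t\Big[e^{-\delta\theta T}c_T^{1-\gamma}+\theta\int_t^T\delta e^{-\delta u}c_u^{\rho}(N'_u)^{q}\dd u\Big].
\end{equation}
The next lemma is a variant of \cite[Prop.~2.2]{X}. It is proved in Appendix \ref{appA}, where sub- and supersolutions are defined.

\begin{lemm}\label{bsde}
Let $\vartheta<0$, let $\xi>0$ be $\PP'$-integrable, and let $\alpha\ge0$ be progressive with $\int_0^T\alpha_t\dd t<\infty$ a.s. The equation $N_t=\E'_t[\xi+\vartheta\int_t^T\alpha_uN_u^{1-1/\vartheta}\dd u]$ has a unique continuous non-negative solution of class (D). Moreover:
\begin{itemize}
\item[(i)] $N$ lies above every subsolution of class (D) and below every supersolution;
\item[(ii)] $0<\E'_t\big[(\xi^{1/\vartheta}+\int_t^T\alpha_u\dd u)^{\vartheta}\big]\le N_t\le\E'_t[\xi]$;
\item[(iii)] if $\xi_j\downarrow\xi$ are integrable and $0\le\alpha_j\uparrow\alpha$, then the corresponding solutions decrease to $N$.
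\end{itemize}
\end{lemm}
We measure utility by the certainty equivalent $U'(c):=(N'_0)^{1/(1-\gamma)}$, which is positively homogeneous in $c$. Part (ii) gives
\begin{equation}\label{pathwise}
N'_0\ge\E'\Big[\Big(e^{-\delta T}c_T^\rho+\int_0^T\delta e^{-\delta t}c_t^\rho\dd t\Big)^{\theta}\Big]\ge\E'\Big[\big(\sup_{t\le T}c_t\big)^{1-\gamma}\Big].
\end{equation}
Objects without a superscript refer to $\PP$, and objects with the superscript $h$ refer to $\PP^h$.

The liability $K_T$ is $\mathcal{G}_T$-measurable, and its discounted value is $\QQ$-integrable. We assume that the initial wealth $x$ leaves a positive surplus
\[
w:=x-\E^{\QQ}\big[e^{-\int_0^Tr_u\dd u}K_T\big]>0 .
\]
By the martingale method \cite{CH}, the investor can finance $c$ and $K_T$, with wealth never below the market value of the liability, exactly when
\[
\Pi(c):=\E^{\QQ}\Big[\int_0^Te^{-\int_0^tr_u\dd u}c_t\dd t+e^{-\int_0^Tr_u\dd u}c_T\Big]\le w .
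\]
Such a plan is called \emph{affordable}.

\begin{defi}
A \emph{Bayes plan} maximises $U$ over the affordable plans that are admissible under $\PP$. A plan $c$, admissible in every scenario, is \emph{uniformly dominated} if there are $\varepsilon>0$ and a plan $\hat c$, admissible in every scenario, such that
\[
\Pi(\hat c)\le\Pi(c)\qquad\text{and}\qquad U^h(\hat c)\ge(1+\varepsilon)U^h(c)\quad\text{for all }h\in\Theta .
\]
We use the same term when $(\PP^h)$ is replaced by another family of beliefs.
\end{defi}
The plan $\hat c$ is a functional of the observations alone and does not depend on $h$.

\begin{remark}\label{crra}
In the CRRA case $\gamma>1$, $\gamma\psi=1$, we would have $q=0$ in \eqref{EZ}. Then \eqref{mix} gives $N_0=\int N_0^h\,\mu(\mathrm{d}h)$ for every plan. A plan that uniformly dominated a Bayes plan would therefore have higher Bayesian utility, which is impossible.
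\end{remark}

\section{Main results}\label{s3}
The letter $C$ denotes a finite positive constant that may change from line to line.

\subsection{Reduction to the observable filtration}
By the Kalman--Bucy theorem \cite[Ch.~10]{LS}, the process $I:=B-\int_0^\cdot\eta_t\dd t$, with $\eta:=(\phi_B,m)$, is a Wiener process under $\PP$, and
\begin{equation}\label{filter}
\mathrm{d}m_t=\kappa_R(\mu_R-m_t)\dd t+a_1\dd I^1_t+(a_2+v_t)\dd I^2_t,\qquad\dot v=a_3^2-2(\kappa_R+a_2)v-v^2 .
\end{equation}
The measures $\PP$ and $\PP^h$ are Gaussian. They are absolutely continuous with respect to $\QQ$ because the drifts are square integrable. By the Feldman--H\'ajek theorem they are beliefs, and their Cameron--Martin space is $\mathbb{H}$ with an equivalent norm \cite[Ch.~2]{Bo}.

Let $\mathcal{L}^{1+}$ be the set of random variables with a finite $\PP$-moment of some order greater than one.

\begin{lemm}\label{scen}
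Let $h\in\Theta$.
\begin{itemize}
\item[(i)] $r^*:=\sup_t|r_t|$ has the same law under $\PP^h$ as under $\PP$, and has all exponential moments.
\item[(ii)] Every element of $\mathcal{L}^{1+}$ is $\PP^h$-integrable.
\item[(iii)] Under $\PP^h$ the drift of $B$ has the form $(\phi_B,m^h)$. Under Assumption \ref{ass}(i), $m^h\ne m$ holds $\mathrm{d}t\otimes\mathrm{d}\QQ$-a.e.
\end{itemize}
\end{lemm}
\begin{proof}
(i) The Gaussian process $r$ is a functional of $B^1$, whose law does not depend on $h$.

(ii) Let $|\cdot|_0$ be the Cameron--Martin norm of $\PP^0$. The Cameron--Martin formula gives $\frac12(\PP^h+\PP^{-h})\ge e^{-|h|_0^2/2}\PP^0$. Since $\mu$ is symmetric, \eqref{mix} yields $\PP^0\le C\PP$. The density $\mathrm{d}\PP^h/\mathrm{d}\PP^0$ is lognormal under $\PP^0$, so H\"older's inequality applies.

(iii) Let $(m^0,v^0)$ be the filter under $\PP^0$. It solves the same system, with its own innovation, with $v^0_0=0$, and with $a_3$ replaced by $0$ in case (b). Comparing the Riccati equations gives $v>v^0$ on $(0,T]$. Subtracting the filter equations gives
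\[
\mathrm{d}(m^0-m)=-(\kappa_R+a_2+v^0)(m^0-m)\dd t+(v^0-v)\dd I^2 .
\]
So for $t>0$ the variable $m^0_t-m_t$ is Gaussian under $\PP$ with positive variance. Finally, $m^0$ is affine in the path, so $m^h(\omega)=m^0(\omega-h)+\dot h^2$ differs from $m^0(\omega)$ by a deterministic function.
\end{proof}

\subsection{Solution to the optimisation problem}
Let $c$ be strictly positive and admissible under $\PP'$. Define
\begin{equation}\label{objects}
\nu'_t:=\delta e^{-\delta t}c_t^\rho(N'_t)^{s},\quad A'_t:=\int_0^t\nu'_u\dd u,\quad\Gamma':=e^{(\theta-1)A'}\le1,\quad G':=\frac{\Gamma'N'}{N'_0}.
\end{equation}
The drift of $N'$ is $-\theta\nu'N'$, so the drift of $G'$ is $-\nu'G'$. As $G'$ is of class (D), we have $G'_t=\E'_t[\int_t^T\nu'G'\dd u+G'_T]$. Hence
\[
\Lambda'(g):=\E'\Big[\int_0^T\nu'_tG'_tg_t\dd t+G'_Tg_T\Big]
\]
defines a probability measure on the progressive $\sigma$-field of $[0,T]\times\Omega$. Its null sets do not depend on $c$ or $\PP'$. If $\chi_t=\int_0^t\dot\chi_u\dd u$ is adapted and $\int_0^T|\dot\chi_u|\dd u$ is bounded, Fubini's theorem gives
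\begin{equation}\label{fubini}
\Lambda'(\chi)=\E'\int_0^TG'_t\dot\chi_t\dd t .
\end{equation}
The measure $\Lambda'$ is the utility gradient of \cite{DS} in relative terms. The next lemma, proved in Appendix \ref{appA}, controls finite perturbations uniformly in the belief.

\begin{lemm}\label{sandwich}
If $g\ge0$ is progressive and $gc$ is an admissible plan under $\PP'$, then
\[
\Lambda'(g^{1-\gamma})^{\frac1{1-\gamma}}\le\frac{U'(gc)}{U'(c)}\le\Lambda'(g^\rho)^{\frac1\rho}.
\]
\end{lemm}

Let $L$ be the density process of $\PP$ with respect to $\QQ$, and put
\[
H_t:=e^{-\int_0^tr_u\dd u}L_t^{-1},\qquad J_t:=e^{-\delta\theta t/\gamma}H_t^{p},\qquad\bar\theta:=\frac{\theta}{\gamma\psi}.
\]
By It\^o's formula,
\begin{equation}\label{dJ}
\mathrm{d}J=-J\Big(pr+\frac{p}{2\gamma}|\eta|^2+\frac{\delta\theta}{\gamma}\Big)\dd t-pJ\eta^\top\mathrm{d}I .
\end{equation}
Since $1/L$ is a positive $\PP$-martingale, $\PP(\sup_t1/L_t>z)\le1/z$. As $p<1$, this and Lemma \ref{scen}(i) give $\sup_tJ_t\in\mathcal{L}^{1+}$. So Lemma \ref{bsde} provides a unique positive solution of
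\begin{equation}\label{dual}
Y_t=\E_t\Big[J_T+\bar\theta\int_t^T\delta^\psi J_u^{1/\bar\theta}Y_u^{1-1/\bar\theta}\dd u\Big].
\end{equation}
This is a form of the dual equation of Matoussi and Xing \cite{MX}, and the next result follows the complete-market approach of Schroder and Skiadas \cite{SS}. The bound \eqref{nubound} is what lets us treat Vasicek rates on every horizon.

\begin{prop}\label{bayes}
Put $y:=Y/J$, $\nu:=\delta^\psi y^{-1/\bar\theta}$, $A:=\int_0^\cdot\nu_t\dd t$ and
\begin{equation}\label{X}
X_t:=w\,\frac{y_t}{y_0}\,H_t^{-1/\gamma}\exp\Big(\frac{(\theta-1)A_t-\delta\theta t}{\gamma}\Big).
\end{equation}
The unique Bayes plan is given by $c^*_t=\nu_tX_t$ for $t<T$ and $c^*_T=X_T$. It is admissible in every scenario. The processes $\nu$ and $A$ are those that \eqref{objects} attaches to $(c^*,\PP)$, and
\begin{gather}
\nu_t\le C(1+|r_t|),\qquad\sup_tY_t,\ \sup_tN_t\in\mathcal{L}^{1+},\label{nubound}\\
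\Pi(gc^*)=w\Lambda(g)\quad\text{for all progressive }g\ge0 .\label{foc}
\end{gather}
\end{prop}
\begin{proof}
Let $\bar y(r):=C_1(1+r^2)^{-\bar\theta/2}$ with $C_1\ge1$. We have $(1+|r|)|\bar y'|+|\bar y''|\le C\bar y$ and $\mathrm{d}\langle r,J\rangle=-p\phi_B\sigma_rJ\dd t$. By \eqref{dJ}, the drift of $\bar Y:=\bar y(r)J$ is at most $C(1+|r|)\bar Y$, with $C$ independent of $C_1$. On the other hand,
\[
-\bar\theta\delta^\psi J^{1/\bar\theta}\bar Y^{1-1/\bar\theta}=|\bar\theta|\delta^\psi C_1^{1/|\bar\theta|}\sqrt{1+r^2}\,\bar Y .
\]
So $\bar Y$ is a supersolution of \eqref{dual} for large $C_1$. Thus $y\le\bar y(r)$, which proves the claims on $\nu$ and $Y$ in \eqref{nubound}.

Define
\[
N_t:=e^{-\delta\theta t}X_t^{1-\gamma}y_t^\gamma=(w/y_0)^{1-\gamma}\,Y_t\,e^{p(1-\theta)A_t}.
\]
Since $A_T\le C(1+r^*)$, we have $\sup_tN_t\in\mathcal{L}^{1+}$. The drift of $Y$ is $-\bar\theta\nu Y$, and $p(1-\theta)+\theta=\bar\theta$. Hence the drift of $N$ is $-\theta\nu N$. Moreover $y_T=1$ and
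\[
\delta e^{-\delta t}(c^*_t)^\rho N_t^{s}=\delta\nu_t^\rho y_t^{-\gamma/\theta}=\nu_t,\qquad t<T.
\]
Therefore $N$ solves \eqref{EZ} for $(c^*,\PP)$, and $\nu$ is as in \eqref{objects}. Admissibility in every scenario follows from Lemma \ref{scen}(ii). Next,
\begin{equation}\label{G}
G=y_0^{-1}\,Y\,e^{(\theta-1)A/\gamma}=HX/w,
\end{equation}
which gives \eqref{foc}. In particular $\Pi(c^*)=w$.

Any affordable admissible plan has the form $gc^*$ with $\Lambda(g)\le1$. Lemma \ref{sandwich} and Jensen's inequality give $U(gc^*)/U(c^*)\le\Lambda(g^\rho)^{1/\rho}\le1$, with equality only if $g=1$ a.e.
\end{proof}

\begin{remark}\label{general}
Apart from the statement about scenarios, the proof works for any belief $\PP$ under which $B^1$ has drift $\phi_B$. It also works for any belief when $r\equiv0$, in any dimension. In that case $y$ and $\nu$ are bounded by constants that depend only on $(\gamma,\psi,\delta)$.
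\end{remark}

\begin{remark}\label{source}
The consumption and utility processes reported in \cite{K} satisfy $\nu\equiv\delta^\psi$. For the Bayes plan this would mean $Y=J$. By \eqref{dJ}, $r+|\eta|^2/(2\gamma)$ would then be constant, which is false because $r_t$ is unbounded above. So that plan does not maximise utility over all affordable plans. The verification in \cite{K} treats the initial value of an auxiliary backward equation as independent of the strategy, although its generator contains the controlled wealth. We use no result of \cite{K}.
\end{remark}

\subsection{Domination of the Bayes plan}
We now state the main result.

\begin{thm}\label{main}
Let $\gamma,\psi>1$, $\delta>0$, $T<\infty$ and $w>0$. In either case (a) or case (b), suppose that Assumption \ref{ass} holds. Then the Bayes plan $c^*$ is uniformly dominated. More precisely, there are $\varepsilon>0$ and a progressive process $g$ with values in $[\frac12,\frac32]$, neither depending on $x$ or $K_T$, such that
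\[
\Pi(gc^*)=\Pi(c^*)\qquad\text{and}\qquad U^h(gc^*)\ge(1+\varepsilon)\,U^h(c^*)\quad\text{for every }h\in\Theta .
\]
\end{thm}
By homogeneity, the plan $gc^*/(1+\varepsilon/2)$ costs strictly less than $c^*$ and is strictly better in every scenario. Its Bayesian utility is of course lower.

From now on the objects in \eqref{objects} always refer to the plan $c^*$. The proof rests on the two functions
\[
F_1(n):=n^s+\frac sn-q,\qquad F_2(n):=n^q+(\theta-1)n^s-\theta,\qquad n>0 .
\]
Both vanish at $n=1$. Both are positive elsewhere, since $F_1'=sn^{-2}(n^q-1)$ and $F_2'=qn^{s-1}(n-1)$.

Let $(\tau_j)$ be increasing stopping times with values in $[0,T]\cup\{\infty\}$. We require that a.s.\ $\tau_j=\infty$ for large $j$, and that $|\log N|+A\le C_j$ on $[0,T\wedge\tau_j]$. For $j\le l$ define
\begin{equation}\label{test}
\begin{aligned}
\beta_t&:=s\int_0^{t\wedge\tau_j}e^{-\theta(A_t-A_u)+qA_u}\nu_uN_u\dd u,\\
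g^{j,l}_t&:=\one_{\{t<\tau_j\}}\big(1-e^{qA_T}\one_{\{t=T\}}\big)+\one_{\{t<\tau_l\}}\frac{\beta_t}{N_t}.
\end{aligned}
\end{equation}
The first term of $g^{j,l}$ moves consumption from the terminal date to earlier dates. The second is a bonus, which is large when continuation utility is high. The process $g^{j,l}$ is bounded. It is non-negative before $T$, and $g^{j,l}_T\ge-C_j$ with $C_j$ independent of $l$.

\begin{lemm}\label{direction}
There are numbers $e_j\to0$ such that $\Lambda(g^{j,l})\le e_j$ for all $l\ge j$. Let $\PP'$ be any belief under which $c^*$ is admissible, and put $n:=N'/N$. Then
\begin{equation}\label{gain}
\Lambda'(g^{j,l})\ge D'_j-\frac{C_j}{N'_0}\,\E'\big[e^{-\theta A_T}\one_{\{\tau_l\le T\}}\big],\qquad D'_j:=\E'\int_0^{T\wedge\tau_j}\nu_tG'_tF_1(n_t)\dd t,
\end{equation}
where $C_j$ depends neither on $l$ nor on $\PP'$.
\end{lemm}
\begin{proof}
Note that $\nu'=\nu n^s$ and $n_T=1$. Put $\chi_t:=e^{qA_{t\wedge\tau_j}}-1$. The first term of $g^{j,l}$ equals
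\[
\one_{\{t<T\wedge\tau_j\}}e^{qA_t}-\chi_t+\chi_t\one_{\{t\ge\tau_j\}}.
\]
By \eqref{fubini}, its $\Lambda'$-integral is
\[
\E'\int_0^{T\wedge\tau_j}\nu G'e^{qA}(n^s-q)\dd t+\Lambda'\big(\chi\one_{\{t\ge\tau_j\}}\big).
\]
The $\Lambda'$-integral of the second term is
\[
\frac1{N'_0}\,\E'\Big[\int_0^{T\wedge\tau_l}\nu\Gamma'\beta n^q\dd t+\Gamma'_T\beta_T\one_{\{\tau_l>T\}}\Big].
\]
The process $\Gamma'\beta$ starts at $0$ and is absolutely continuous, with derivative
\[
\nu\Gamma'\beta\big((\theta-1)n^s-\theta\big)+s\nu e^{qA}\Gamma'N\one_{\{t<\tau_j\}}.
\]
Integrate this up to $T\wedge\tau_l$, use $\Gamma'N/N'_0=G'/n$, and add the two terms. We obtain
\begin{align*}
\Lambda'(g^{j,l})={}&\E'\int_0^{T\wedge\tau_j}\nu G'e^{qA}F_1(n)\dd t+\frac1{N'_0}\,\E'\int_0^{T\wedge\tau_l}\nu\Gamma'\beta F_2(n)\dd t\\
&+\Lambda'\big(\chi\one_{\{t\ge\tau_j\}}\big)-\frac1{N'_0}\,\E'\big[\Gamma'_{\tau_l}\beta_{\tau_l}\one_{\{\tau_l\le T\}}\big].
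\end{align*}
Since $0\le\Gamma'\beta\le C_je^{-\theta A_T}$, this proves \eqref{gain}. For $\PP'=\PP$ we have $n\equiv1$, so
\[
\Lambda(g^{j,l})\le\Lambda\big(\chi\one_{\{t\ge\tau_j\}}\big)\le\E\big[\sup_tG_t\,e^{qA_T}\one_{\{\tau_j\le T\}}\big]=:e_j .
\]
By \eqref{nubound} and dominated convergence, $e_j\to0$.
\end{proof}

The error term in \eqref{gain} need not be small uniformly over $\Theta$. The next proposition overcomes this. Its proof is in Appendix \ref{appB}.

\begin{prop}\label{separation}
Under Assumption \ref{ass}, the measure $\Lambda$ has positive total variation distance from the convex hull of $\{\Lambda^h:h\in\Theta\}$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
Apply the Hahn--Banach theorem in $L^1(\Lambda)$ to Proposition \ref{separation}. There are $d>0$ and a progressive process $f$ with $|f|\le1$ such that $\Lambda^h(f)\ge\Lambda(f)+d$ for all $h\in\Theta$. For $0<\epsilon\le\frac14$ put $g:=1+\epsilon(f-\Lambda(f))$. Then $\Pi(gc^*)=w$ by \eqref{foc}. By Taylor's formula,
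\[
\Lambda^h(g^{1-\gamma})\le1-(\gamma-1)d\epsilon+C\epsilon^2,
\]
where $C$ depends only on $\gamma$. Choose $\epsilon$ so that the right side is less than one, and apply the lower bound in Lemma \ref{sandwich}. The measures $\Lambda$ and $\Lambda^h$ do not change when $c^*$ is multiplied by a constant. Hence $g$ and $\varepsilon$ do not depend on $x$ or $K_T$.
\end{proof}

\begin{remark}
The phenomenon is not specific to Gaussian priors. In the setting of Remark \ref{general}, let $\PP$ be a mixture, with positive weights, of finitely many beliefs $\PP^i$. Suppose that $N^i\not\equiv N$ for each $i$. Then $D^i_j$ increases to a positive limit. By Lemma \ref{direction}, choosing $j$ and then $l$ large gives $\Lambda^i(g^{j,l})>\Lambda(g^{j,l})$ for all $i$. So the Bayes plan is uniformly dominated, and in the proof above we may take $f$ to be a multiple of the explicit process \eqref{test}.
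\end{remark}

\begin{remark}
For finitely many beliefs $\PP^i$, with densities $L^i$, one can say what replaces Bayes' rule. Let $c>0$ be admissible under each $\PP^i$, with $\Pi(c)=w$, and let \eqref{objects} refer to $c$. Consider the condition that, for some probability vector $(\lambda_i)$,
\begin{align*}
\delta e^{-\delta t}c_t^{-1/\psi}\sum_i\frac{\lambda_i}{N^i_0}L^i_t\Gamma^i_t(N^i_t)^q&=\frac1we^{-\int_0^tr_u\dd u},\qquad t<T,\\
e^{-\delta\theta T}c_T^{-\gamma}\sum_i\frac{\lambda_i}{N^i_0}L^i_T\Gamma^i_T&=\frac1we^{-\int_0^Tr_u\dd u}.
\end{align*}
It says that $\sum_i\lambda_i\Lambda^i(g)=\Pi(gc)/w$ for all $g\ge0$. If it holds, the upper bound in Lemma \ref{sandwich} shows that no other affordable plan is as good as $c$ under every $\PP^i$. If it fails, the separation argument above shows that $c$ is uniformly dominated. Thus each likelihood must be multiplied by a factor that depends on utility in that scenario. These factors are the stochastic Pareto weights known from risk sharing with recursive utility \cite{DGS,DUW}.
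\end{remark}

\section{Utility loss}\label{s4}
In \cite{EFR,K} the utility loss is the fraction of wealth forgone by an investor who does not learn. We consider instead the fraction of the surplus that the Bayesian learner wastes in all scenarios at once:
\[
L_{\mathrm{unif}}:=1-\frac1w\inf\big\{\Pi(c):U^h(c)\ge U^h(c^*)\text{ in every scenario }h\big\}.
\]
It is zero for CRRA utility by Remark \ref{crra}, and positive under the hypotheses of Theorem \ref{main}. We now show that with a two-point prior it can be arbitrarily close to one.

Let $r\equiv0$, let $B$ be one-dimensional, and let the only risky asset have return $\mathrm{d}B_t$. For $a,b>0$ and $T\ge3$, let the market price of risk be
\begin{equation}\label{two}
a\one_{[0,1]}(t)\ \text{ under }\PP^1,\qquad b\one_{[T-1,T]}(t)\ \text{ under }\PP^2,
\end{equation}
and let $\PP:=\frac12(\PP^1+\PP^2)$. The density processes satisfy $L=\frac12(L^1+L^2)$.

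\begin{thm}\label{total}
Let $\gamma,\psi>1$, $\delta>0$ and $\varepsilon>0$. There are $a,b,T$ such that the market \eqref{two} has a plan $\hat c$ with the following properties. Its consumption--wealth ratio and its proportion of wealth in the stock are deterministic functions of time, and
\[
\Pi(\hat c)=\varepsilon\,\Pi(c^*),\qquad U^1(\hat c)>U^1(c^*),\qquad U^2(\hat c)>U^2(c^*).
\]
In particular $L_{\mathrm{unif}}\ge1-\varepsilon$.
\end{thm}
Here wealth means wealth net of the replicating portfolio of the liability.

\begin{proof}
Take $w=1$ and $a\ge2\gamma$, and define $b$ by
\begin{equation}\label{b}
\frac{b^2}{2\gamma}=\delta T\Big(\frac1\rho+\frac\psi2\Big).
\end{equation}
Constants $C$ depend only on $(\gamma,\psi,\delta)$. Constants $C_a$ may also depend on $a$.

\emph{Step 1: a plan without learning.} Hold the proportion $a/\gamma$ in the stock on $[0,1]$, which produces the wealth $V:=\exp(aB_1/\gamma-a^2/(2\gamma^2))$. Consume at the rate $V/2$ on $[1,2]$, and at no other time before $T$. Keep the rest in cash until $T-1$, and then hold the proportion $b/\gamma$ in the stock. This plan $\tilde c$ costs $1$, and its proportions are deterministic.

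Under $\PP^1$, its process $\tilde N^1$ is $\mathcal{G}_1$-measurable on $[1,2]$ and solves an ordinary differential equation there. So $\tilde N^1_1\le(\int_1^2\delta e^{-\delta t}(V/2)^\rho\dd t)^\theta=CV^{1-\gamma}$, and $\tilde N^1_0=\E^1[\tilde N^1_1]$. Under $\PP^2$ we use $\tilde N^2_0\le\E^2[e^{-\delta\theta T}\tilde c_T^{1-\gamma}]$. Computing the lognormal moments and using \eqref{b}, we find
\begin{equation}\label{blind}
U^1(\tilde c)\ge\frac1C\exp\Big(\frac{a^2}{2\gamma}\Big),\qquad U^2(\tilde c)\ge\frac12\exp\Big(\frac{\delta\psi T}2-\frac{a^2}{2\gamma}\Big).
\end{equation}

\emph{Step 2: the Bayesian saves little for the late opportunity.} By Remark \ref{general}, $y$ and $\nu$ are at most $C$. The process $Ye^{\bar\theta A}$ is a positive local martingale under $\PP$, hence a supermartingale. Therefore
\begin{equation}\label{step}
y_t\ge C^{-1}\,\E^{\QQ}_t\big[y_{t+1}(L_{t+1}/L_t)^{1/\gamma}\big],\qquad t\le T-1 .
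\end{equation}
Let $\pi:=L^1_1/(L^1_1+1)$ be the posterior probability of scenario 1 at time $1$. Since $L_T/L_{T-1}\ge\pi$, we get $y_{T-1}\ge\pi^{1/\gamma}/C$.

On $[1,T-1]$ the process $L$ is constant. For $\mathcal{G}_1$-measurable data at time $T-1$, equation \eqref{dual} reduces there to $\frac{\mathrm d}{\mathrm dt}(1/\nu)=\delta\psi/\nu-1$. By comparison with its solution,
\begin{equation}\label{nulow}
\nu_t\ge\frac{\delta\psi}{1+C\pi^{\psi/\theta}e^{-\delta\psi(T-t)}},\qquad1\le t\le T-1 .
\end{equation}
Use \eqref{step} at $t=0$, the bound $L_1\ge\frac12$, \eqref{nulow} at $t=1$, and Fatou's lemma. This gives $y_0\ge1/C$ for all $T\ge T_0(a)$. On $\{L^1_1\ge1\}$, \eqref{nulow} also gives $A_t\ge\delta\psi t-C$ on $[0,T]$. Since $(\theta-1)\psi-\theta=-\gamma\psi$, formula \eqref{X} yields, for $T\ge T_0(a)$,
\begin{equation}\label{cbound}
c^*_t\le CL_t^{1/\gamma}e^{-\delta\psi t},\quad0\le t\le T,\qquad\text{on }\{L^1_1\ge1\}.
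\end{equation}

\emph{Step 3: the Bayes plan in scenario 1.} Let
\[
E:=\big\{|B_t-a(1-p/2)t|\le1\text{ for all }t\le1\big\}.
\]
On $E$ we have $|\log L^1_t-a^2t/(2\gamma)|\le a$ for $t\le1$, so $L^1_1\ge1$. The Cameron--Martin formula and the symmetry of a ball give $\PP^1(E)\ge e^{-p^2a^2/8}/C$. Under $\PP^1$, the event $\{\sup_tL^2_t\le2\}$ is independent of $E$ and has probability at least $\frac12$. Restrict the last expectation in \eqref{pathwise} to these two events and use \eqref{cbound}. This gives
\[
U^1(c^*)\le C\exp\Big(\frac{a^2}{2\gamma^2}+\frac a\gamma+\frac{pa^2}{8\gamma}\Big),\qquad\text{so}\qquad\frac{U^1(\tilde c)}{U^1(c^*)}\ge\frac1C\exp\Big(\frac{3pa^2}{8\gamma}-\frac a\gamma\Big).
\]
Fix $a$ so large that the last expression exceeds $1/\varepsilon$.

\emph{Step 4: the Bayes plan in scenario 2.} The event $E\cap\{\sup_t\log L^2_t\le b^2/2+b\}$ has $\PP^2$-probability at least $1/C_a$. On it, $L\le C_a$ on $[0,T-1]$. So \eqref{b} and \eqref{cbound} give
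\[
e^{-\delta T}(c_T^*)^\rho+\int_0^T\delta e^{-\delta t}(c^*_t)^\rho\dd t\le C_a\Big(1+e^{\rho(b/\gamma-\delta\psi T/2)}\Big)\le C_a,
\]
because $b\le C\sqrt T$. By \eqref{pathwise}, $U^2(c^*)\le C_a$. By \eqref{blind}, $U^2(\tilde c)/U^2(c^*)>1/\varepsilon$ for large $T$. The plan $\hat c:=\varepsilon\tilde c$ has the required properties.
\end{proof}

\appendix
\section{Proofs of Lemmas \ref{bsde} and \ref{sandwich}}\label{appA}

\begin{proof}[Proof of Lemma \ref{bsde}]
Put $\kappa:=1-1/\vartheta>1$. A subsolution is a continuous non-negative semimartingale $\underline N$ such that $\underline N_T\le\xi$ and $\underline N+\vartheta\int_0^\cdot\alpha\underline N^\kappa\dd t$ is a local submartingale. A supersolution $\overline N$ is defined with $\overline N_T\ge\xi$ and a local supermartingale. Since $\vartheta<0$, Tanaka's formula shows that $(\underline N-\overline N)^+$ is a local submartingale, and it vanishes at $T$. If $\underline N$ is of class (D), it vanishes identically. This proves (i) and uniqueness. The argument also applies on subintervals.

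If $\xi$ and $\alpha$ are bounded, truncate the generator outside $[0,\|\xi\|_\infty]$. The Lipschitz theory \cite{PP} gives a solution, and by comparison it stays in that interval.

Now let $N^j$ be a monotone sequence of solutions with data $\xi_j\to\xi$ and $\alpha_j\to\alpha$. Suppose that $\alpha_j\le\alpha$ and $\xi_j\le\bar\xi$ for an integrable $\bar\xi$. Then $0\le N^j_t\le\E'_t[\bar\xi]$. Stop when $\E'_t[\bar\xi]+\int_0^t\alpha\dd u$ reaches a given level. By bounded convergence, the limit has a continuous version that satisfies the equation up to this time. Almost surely these stopping times equal $T$ for high levels. The limit is of class (D), so monotone convergence shows that it is a solution. This proves (iii). Applying it to $(\xi\wedge j,\alpha\wedge i)$, first as $j\to\infty$ and then as $i\to\infty$, proves existence.

Finally, $\Xi_t:=(\xi^{1/\vartheta}+\int_t^T\alpha\dd u)^\vartheta$ satisfies $\Xi_t=\xi+\vartheta\int_t^T\alpha\,\Xi^\kappa\dd u$ pathwise. By the conditional Jensen inequality, $\E'_t[\Xi_t]$ is a subsolution of class (D). This gives the lower bound in (ii). The upper bound is immediate.
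\end{proof}

\begin{proof}[Proof of Lemma \ref{sandwich}]
We drop the primes. Let $\tilde N$ solve \eqref{EZ} for $gc$, and put $z:=\tilde N/N$. The drift of $\Gamma\tilde N/N_0$ is
\[
-\nu G\big[(1-\theta)z+\theta g^\rho z^q\big].
\]
The bracket is concave in $z$. Its maximum is $g^{1-\gamma}$, attained at $z=g^{1-\gamma}$. We may assume $\Lambda(g^{1-\gamma})<\infty$. Then $\Gamma\tilde N/N_0+\int_0^\cdot\nu Gg^{1-\gamma}\dd t$ is a local submartingale of class (D). Hence $z_0\le\Lambda(g^{1-\gamma})$, which is the lower bound.

For the upper bound, first let $g\le j$. By comparison and homogeneity, $z\ge j^{1-\gamma}$. So $Gz^{1/\theta}=\Gamma N^q\tilde N^{1-q}/N_0$ is of class (D). The function $(N,\tilde N)\mapsto N^q\tilde N^{1-q}$ is convex. Using It\^o's formula with $q\theta=\theta-1$ and $(1-q)\theta=1$, we see that the drift of $Gz^{1/\theta}$ is at least $-\nu Gg^\rho$. Since $z_T^{1/\theta}=g_T^\rho$, we get $z_0^{1/\theta}\le\Lambda(g^\rho)$, which is the upper bound. For general $g$, apply this to $g\wedge j$ and use Lemma \ref{bsde}(iii).
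\end{proof}

\section{Proof of Proposition \ref{separation}}\label{appB}
We first choose the stopping times and prove an intermediate result. Let
\[
\mathcal{A}_t:=\int_0^tB^2_u\dd B^1_u,\qquad\Delta_t:=\sup_{u\le t}\big(|B_u|+|\mathcal{A}_u|^{1/2}\big).
\]
We define $\mathcal{A}$ path by path as the uniform limit of dyadic left-point Riemann sums. On the null set where they do not converge we set $\Delta_T:=\infty$. For $u\in\mathbb{H}$, the difference $\mathcal{A}(\omega+u)-\mathcal{A}(\omega)$ consists of Stieltjes integrals and is at most $C|u|_{\mathbb H}(\|\omega\|_\infty+|u|_{\mathbb H})$ in absolute value. Hence
\begin{equation}\label{shift}
\Delta_T(\omega+u)\le C\big(\Delta_T(\omega)+|u|_{\mathbb H}\big).
\end{equation}

We claim that
\begin{equation}\label{local}
A_t+|\log\nu_t|+|\log N_t|+|\log c^*_t|\le C(1+\Delta_t^2).
\end{equation}
Clearly $|r_t|\le C(1+\Delta_t)$. By \eqref{filter}, $m=a_1B^1+(a_2+v)B^2+\tilde m$, where $\tilde m$ has $C^1$ paths and both $\tilde m_t$ and its derivative are bounded by $C(1+\Delta_t)$. Integrating by parts in $\int m\dd B^2$ gives $|\log L_t|\le C(1+\Delta_t^2)$. Since $Ye^{\bar\theta A}$ is a supermartingale, Jensen's inequality, \eqref{dJ} and \eqref{nubound} give
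\[
\log y_t\ge\E_t\big[\log(J_T/J_t)+\bar\theta(A_T-A_t)\big]\ge-C(1+|r_t|+m_t^2).
\]
Now \eqref{local} follows from the formulas of Proposition \ref{bayes}.

We may therefore take $\tau_j:=\inf\{t\le T:\Delta_t\ge j\}$ in \eqref{test}. Put $\Omega_l:=\{\Delta_T<l\}$, so that $\Omega_l=\{\tau_l>T\}$ a.s. Call $\cK\subset\Theta$ \emph{tame} if $\sup_{h\in\cK}\PP^h(\Omega_l^c)\to0$ as $l\to\infty$.

\begin{lemm}\label{tame}
On a tame set, $N^h_0$ is bounded away from zero. For $l,\epsilon>0$, the set $\{h\in\Theta:\Lambda^h(\{T\}\times\Omega_l)\ge\epsilon\}$ is tame, and $N^h_0$ is bounded on it.
\end{lemm}
\begin{proof}
By \eqref{pathwise}, \eqref{local} and $\Gamma^h\le1$, for every $l$,
\begin{equation}\label{twobounds}
N_0^h\ge\frac{\PP^h(\Omega_l)}{C_l},\qquad\Lambda^h(\{T\}\times\Omega_l)\le\frac{C_l\,\PP^h(\Omega_l)}{N_0^h}.
\end{equation}
This proves both claims on $N_0^h$.

Let $\Phi$ be the standard normal distribution function. Borell's inequality \cite{Bor} states that if a set has Gaussian measure $\Phi(z)$, then its sum with the Cameron--Martin ball of radius $t$ has inner measure at least $\Phi(z+t)$. This ball is the same for all $\PP^h$. Write $\PP^h(\Omega_l)=\Phi(z_h)$. By \eqref{shift},
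\begin{equation}\label{borell}
\PP^h(\Omega_{C(l+t)})\ge\Phi(z_h+t),\qquad t\ge0 .
\end{equation}
For $h$ in the given set, \eqref{twobounds} and \eqref{borell} with $t=1$ give $\epsilon\le C_l\,\Phi(z_h)/\Phi(z_h+1)$. The ratio tends to $0$ as $z_h\to-\infty$. So $z_h$ is bounded below on the set, and \eqref{borell} shows that the set is tame.
\end{proof}

\begin{proof}[Proof of Proposition \ref{separation}]
Suppose that there are finitely supported probability measures $\lambda_k$ on $\Theta$ such that
\[
\Lambda_k:=\int\Lambda^h\,\lambda_k(\mathrm{d}h)\longrightarrow\Lambda\quad\text{in total variation.}
\]
We shall find a scenario under which the $\PP$-martingale $M:=G+\int_0^\cdot\nu G\dd t$ is still a martingale, and then show that this is impossible. Write $n^h:=N^h/N$.

\emph{Step 1: tame scenarios carry the terminal mass.} Given $\epsilon>0$, choose $l$ with $\Lambda(\{T\}\times\Omega_l^c)\le\epsilon/2$. Put $\cK_\epsilon:=\{h:\Lambda^h(\{T\}\times\Omega_l)\ge\epsilon/2\}$. This set is tame by Lemma \ref{tame}, and
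\begin{equation}\label{far}
\limsup_k\int_{\Theta\setminus\cK_\epsilon}\Lambda^h(\{T\}\times\Omega)\,\lambda_k(\mathrm{d}h)\le\epsilon .
\end{equation}
Let $\epsilon_0:=\frac12\Lambda(\{T\}\times\Omega)>0$ and fix $\cK:=\cK_{\epsilon_0}$. Then $\liminf_k\lambda_k(\cK)\ge\epsilon_0$.

\emph{Step 2: the gains vanish.} We test the convergence against the bounded process $g^{j,l}$. For $h\in\cK\cup\cK_\epsilon$ we use \eqref{gain}. For all other $h$ we use $\Lambda^h(g^{j,l})\ge-C_j\Lambda^h(\{T\}\times\Omega)$, which holds because $g^{j,l}\ge0$ before $T$. With \eqref{far} this gives
\[
\limsup_k\int_{\cK}D^h_j\,\lambda_k(\mathrm{d}h)\le e_j+C_j\epsilon+C_j\sup_{h\in\cK\cup\cK_\epsilon}\frac{\E^h[e^{-\theta A_T}\one_{\Omega_l^c}]}{N_0^h}.
\]
The last term tends to $0$ as $l\to\infty$. This follows from the Cauchy--Schwarz inequality, the bound $A_T\le C(1+r^*)$, Lemma \ref{scen}(i) and Lemma \ref{tame}. Next let $\epsilon\to0$. Since $D^h_j$ increases with $j$ and $e_j\to0$, we conclude that
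\begin{equation}\label{vanish}
\int_{\cK}D^h_j\,\lambda_k(\mathrm{d}h)\longrightarrow0\qquad\text{for every }j .
\end{equation}

\emph{Step 3: the utilities agree asymptotically.} Define
\[
\tilde\lambda_k(\mathrm{d}h):=\one_{\cK}(h)\frac{N_0}{N_0^h}\,\lambda_k(\mathrm{d}h),\qquad\mathbf{E}_k[\,\cdot\,]:=\int\E^h[\,\cdot\,]\,\tilde\lambda_k(\mathrm{d}h),\qquad\tilde G^h:=\frac{\Gamma^hN^h}{N_0}.
\]
Thus $\tilde G^h\tilde\lambda_k=G^h\lambda_k$ on $\cK$. By Step 1 and Lemma \ref{tame}, the masses of $\tilde\lambda_k$ are bounded, and bounded away from zero for large $k$.

The function $nF_1(n)=n^q-qn+s$ vanishes only at $1$, is positive at $0$ and grows like $n^q$. So for every $\epsilon>0$,
\[
|n^s-1|+|n-1|+|n^q-1|\le\epsilon+C_\epsilon\,nF_1(n).
\]
Together with \eqref{local}, \eqref{vanish} and $\Gamma^h\le1$, this yields
\[
\mathbf{E}_k\int_0^{T\wedge\tau_j}\Gamma^h\big(|(n^h)^s-1|+|n^h-1|+|(n^h)^q-1|\big)\dd t\longrightarrow0 .
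\]
The time derivative of $\Gamma^h/\Gamma$ is $(\theta-1)\nu((n^h)^s-1)\Gamma^h/\Gamma$. Hence $\mathbf{E}_k\sup_{t\le T\wedge\tau_j}|\Gamma^h_t-\Gamma_t|\to0$ as well. Since $\nu^hN^h=\nu N(n^h)^q$ and $n^h_T=1$, we obtain for every $j$
\begin{equation}\label{agree}
\mathbf{E}_k\Big[\int_0^{T\wedge\tau_j}\big(|\tilde G^h-G|+|\nu^h\tilde G^h-\nu G|\big)\dd t+|\tilde G^h_T-G_T|\one_{\Omega_j}\Big]\longrightarrow0 .
\end{equation}

\emph{Step 4: a limiting prior on $\Theta$.} Let $\PP_k:=\int\PP^h\,\tilde\lambda_k(\mathrm{d}h)=\tilde\lambda_k*\PP^0$. The variable $1/G_T$ is bounded on $\Omega_j$. So \eqref{agree} gives, uniformly over events $E\subset\Omega_j$,
\[
\PP_k(E)\le\Lambda_k\big(\one_{\{T\}\times E}/G_T\big)+o(1)=\PP(E)+o(1).
\]
Since $\cK$ is tame, it follows that
\begin{equation}\label{dom}
\sup_{E\in\mathcal{G}_T}\big(\PP_k(E)-\PP(E)\big)\longrightarrow0 .
\end{equation}
In particular $(\PP_k)$ is tight on $\Omega$. If $E$ is compact and $\PP^0(E)\ge\frac12$, then $\PP^h(E^c)\ge\frac12$ for $h\notin E-E$. Thus $\tilde\lambda_k((E-E)^c)\le2\PP_k(E^c)$, and $(\tilde\lambda_k)$ is tight on $\Omega$. Along a subsequence, $\tilde\lambda_k$ converges weakly to a finite measure $\tilde\lambda\ne0$ carried by $\{\omega^1=0\}$. By \eqref{dom},
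\[
\tilde\lambda*\PP^0\le\PP=\mu*\PP^0 .
\]

Let $\ell$ be a continuous linear functional on $\Omega$. Integrate $e^{\pm t\ell}$ in this inequality and cancel the factor coming from $\PP^0$. As $\mu$ is centred Gaussian,
\[
\int\cosh(t\ell)\dd\tilde\lambda\le\exp\Big(\frac{t^2}2\int\ell^2\dd\mu\Big),\qquad t>0 .
\]
Take $t^{-2}=\int\ell^2\dd\mu$, or let $t\to\infty$ if this integral vanishes. We get $\int\ell^2\dd\tilde\lambda\le4\int\ell^2\dd\mu$. Now sum over the functionals that integrate the Haar functions against $\mathrm{d}\omega^2$. For a path with $\omega^1=0$, the sum of their squares is finite exactly when $\omega\in\Theta$, and it then equals $|\omega|_{\mathbb H}^2$. By \eqref{mix}, $\tilde\lambda$ is therefore carried by $\Theta$.

\emph{Step 5: $M$ is a martingale in some scenario.} Let $\dot\chi$ be bounded and progressive, vanishing from $\tau_i$ on, and put $\chi:=\int_0^\cdot\dot\chi\dd t$. For $j\ge i$ define the bounded random variable
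\[
\Psi_j:=\int_0^{T\wedge\tau_j}\nu G\chi\dd t+G_T\chi_T\one_{\Omega_j}-\int_0^TG\dot\chi\dd t .
\]
Let $f$ be bounded and continuous on $\Omega$. By \eqref{agree} and by \eqref{fubini} under $\PP^h$,
\[
\int f(h)\,\E^h[\Psi_j]\,\tilde\lambda_k(\mathrm{d}h)=-\int_{\cK}f(h)\,\Lambda^h\big(\chi\one_{\{t\ge\tau_j\}}\big)\,\lambda_k(\mathrm{d}h)+o(1).
\]
The right side is at most $C\Lambda(\{t\ge\tau_j\})+o(1)$ in absolute value, with $C$ independent of $j$.

The left side converges to the same integral against $\tilde\lambda$. For a bounded continuous functional in place of $\Psi_j$, this is weak convergence. It extends to $\Psi_j$ by approximation in $L^1(\PP)$ with uniformly bounded continuous functionals, using \eqref{dom} and $\tilde\lambda*\PP^0\le\PP$.

As $j\to\infty$, we have $\Lambda(\{t\ge\tau_j\})\to0$, and $\Psi_j$ converges in $L^1(\PP)$ to $\int_0^T\dot\chi_t(M_T-M_t)\dd t$. Since $\tilde\lambda*\PP^0\le\PP$ and $f$ is arbitrary,
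\begin{equation}\label{mart}
\E^h\int_0^T\dot\chi_t(M_T-M_t)\dd t=0\qquad\text{for }\tilde\lambda\text{-a.e. }h .
\end{equation}
Take $\dot\chi_t=\one_E\one_{(t_1,t_2]}(t)\one_{\{t<\tau_i\}}$. Here $t_1<t_2$ are rational, and $E$ runs through a countable algebra that generates $\mathcal{G}_{t_1}$ up to null sets. This family is countable, so by Step 4 one $h\in\Theta$ satisfies \eqref{mart} for all its members. We have $\sup_tM_t\le(1+A_T)\sup_tG_t\in\mathcal{L}^{1+}$, which is $\PP^h$-integrable by Lemma \ref{scen}(ii). Let $i\to\infty$, divide by $t_2-t_1$, and let $t_2\downarrow t_1$. This gives $\E^h[\one_E(M_T-M_{t_1})]=0$. Hence $M$ is a $\PP^h$-martingale.

\emph{Step 6: contradiction.} Write $\mathrm{d}M=Z^\top\mathrm{d}I$. The drift of $M$ under $\PP^h$ is $Z^2(m^h-m)$, where $Z^2$ is the second component of $Z$. By Step 5 and Lemma \ref{scen}(iii), $Z^2=0$. By \eqref{G}, this means $\langle Y,I^2\rangle=0$.

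Consider the process $J-Y$, which vanishes at $T$. By \eqref{dJ}, $\mathrm{d}\langle J-Y,I^2\rangle=-pmJ\dd t$. Let $\varkappa$ be the drift of $J-Y$ under $\PP$. By \eqref{dJ} and \eqref{nubound}, both $\sup_t|\varkappa_t|$ and $\sup_t|J_t-Y_t|$ belong to $\mathcal{L}^{1+}$. Apply the product rule to $(J_u-Y_u)(I^2_u-I^2_t)$ on $[t,T]$. The local martingale part has an integrable supremum, so
\[
p\,\E_t\int_t^Tm_uJ_u\dd u=\E_t\int_t^T(I^2_u-I^2_t)\,\varkappa_u\dd u .
\]
Divide by $T-t$ and let $t\uparrow T$. The right side tends to $0$ in $L^1(\PP)$ by H\"older's inequality. The left side tends to $p\,m_TJ_T$ in $L^1(\PP)$. Hence $m_T=0$ a.s., which contradicts Assumption \ref{ass}(ii).
\end{proof}

\end{document}
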